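# Conductance of simultaneous updates, with applications to Metropolis-within-Gibbs schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metropolis-within-Gibbs samplers for hierarchical models move many conditionally independent parameters in the same iteration. The available dimension-free bound on the conductance of such a move passes through the spectral gap, and is quadratic in the conductance of the single updates. We ask whether moving simultaneously can really create a much narrower bottleneck, and prove that it cannot. A product of any number of reversible, positive semi-definite Markov kernels has conductance at least one twelfth of that of its worst factor. We also determine the approximate conductance of a product, up to universal constants, and show that conductance profiles tensorize up to Gaussian growth, which is the best possible range. As a consequence, the comparison between Metropolis-within-Gibbs and exact Gibbs is linear in the conductance of the local updates, and extends to updates with zero conductance. For a non-conjugate hierarchical model with heavy-tailed random effects, we obtain the exact orders of the approximate conductance and of the mixing time.

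## 1 Introduction

The conductance of a Markov chain is the smallest probability of leaving, in one step and at stationarity, a set of mass at most one half. It measures the worst bottleneck of the chain, and is often the only quantity that can be estimated directly for Markov chain Monte Carlo (MCMC) algorithms on continuous spaces [1, 15].

Ascolani, Roberts and Zanella [2] use it to compare Metropolis-within-Gibbs (MwG) schemes with the exact Gibbs sampler (GS). Their Corollary 1 shows that, if every block update has conductance at least $\kappa$, then MwG retains a fraction $\kappa$ of the conductance of GS. In the applications they have in mind, however, one block contains a large number of conditionally independent parameters, each moved by its own Metropolis step. What is known in practice is the conductance of those small steps. This paper is about the passage from the small steps to the block.

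### 1.1 Motivating example: local updates in hierarchical models

Consider a model with a global parameter $\psi$ and local parameters $\theta_1,\dots,\theta_J$, which are independent given $\psi$ and the data. For fixed $\psi$, the update of the local parameters is a product kernel $P=\otimes_{j=1}^JP_j$. Lemma 3 of [2], together with the trivial upper bound, gives

$$\tfrac14\min_j\Phi(P_j)^2\le\Phi(P)\le\min_j\Phi(P_j),\tag{1}$$

where $\Phi$ denotes the conductance. The square comes from Cheeger's inequality, and it is inherited by the results of [2] on hierarchical models and diffusions.

For instance, suppose that each $\theta_j$ has dimension $\ell$ and a strongly log-concave conditional distribution with condition number $c$. A suitably tuned Random-Walk Metropolis (RWM) step has conductance at least of order $(\ell c)^{-1/2}$ [1]. For the block, (1) only guarantees order $(\ell c)^{-1}$.

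It is not obvious which side of (1) is right. A subset of the product space can depend on all $J$ coordinates in an arbitrary way, and the spectral gap of $P$ can really be as small as the left-hand side. Moreover, products do create new bottlenecks (Appendix A.1). A bound for two factors must therefore lose a constant, and iterating it gives nothing for large $J$.

### 1.2 Objective and structure of the paper

We show that the right-hand side of (1) has the correct order:

$$\Phi\Big(\bigotimes_{j=1}^JP_j\Big)\ge\frac1{12}\min_j\Phi(P_j).\tag{2}$$

This holds for every $J$ and on arbitrary state spaces. The only assumptions are reversibility and positive semi-definiteness, which are the standing assumptions of [2].

After fixing notation in Section 2, we obtain (2) in Section 3 from a result on general pairs of random variables (Theorem 1). Section 4 treats the two refinements of the conductance used in MCMC theory: the approximate conductance (Theorem 2) and the conductance profile (Theorem 3). Section 5 returns to MwG schemes. There we remove the square from the comparison with GS, weaken its assumptions, and derive exact rates for a model in which every local update has zero conductance (Theorem 4). Examples on optimality and the remaining proofs are in the Appendix.

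### 1.3 Related literature

Quadratic functional inequalities behave well under products. This is classical for the spectral gap and the maximal correlation [19], and Gao, Roberts and Wang [11, Theorem 4.1] recently proved a version for weak Poincaré inequalities. Comparisons of MwG and GS through Dirichlet forms are developed in [11, 17]. When the input and the output are conductances, these tools lose the square in (1). For nonlinear spectral gaps, which include a two-set version of the conductance, Mendel and Naor [16, Proposition 8.1] give a bound that is multiplicative over the factors.

Linear bounds are known in two other settings. One is the Cartesian product, in which a single coordinate moves at each step [9, 12, 18]. For simultaneous moves, these results give a bound of order $J^{-1}\min_j\Phi(P_j)$. The other is isoperimetry for product measures, where the boundary is defined by an infinitesimal enlargement in a Euclidean-type metric. There Bobkov and Houdré [7] proved the analogue of (2), which is the closest predecessor of our result. Theorems 2 and 3 likewise have counterparts for measures in [4] and [5]. Those works rely on a gradient satisfying the chain rule, which a general Markov kernel does not provide. To our knowledge, (2) is new even for lazy random walks on finite graphs.

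Our proofs follow a function of two martingales through the coordinates. This form of induction was used for noise stability by De, Mossel and Neeman [10]. The shape of our function is suggested by Burkholder's functions for weak-type martingale inequalities [8]. The one-coordinate estimate adapts the usual proof of Cheeger's inequality [13].

## 2 Conductance and mixing times

All sets and functions are assumed measurable. Let $P$ be a $\pi$-invariant Markov kernel on $\mathcal X$, and let $(X,X')\sim\pi(dx)P(x,dx')$. The flux through $A\subseteq\mathcal X$ is

$$P(\partial A)=\Pr(X\in A,\,X'\notin A)=\tfrac12\Pr\big(1_A(X)\ne1_A(X')\big).$$

As in [2], the **$s$-conductance** is

$$\Phi_s(P)=\inf\Big\{\frac{P(\partial A)}{\pi(A)}:\ s<\pi(A)\le\frac12\Big\},\qquad s\ge0,$$

with $\inf\emptyset=\infty$, and $\Phi(P)=\Phi_0(P)$ is the **conductance**. We also use the symmetric normalization

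$$\bar\Phi(P)=\inf_{0<\pi(A)<1}\frac{P(\partial A)}{\pi(A)\pi(A^c)},\qquad\text{so that}\quad\Phi(P)\le\bar\Phi(P)\le2\Phi(P).$$

For $\kappa>0$, the **defect** of $P$ at level $\kappa$ is

$$\delta_\kappa(P)=\sup_A\Big\{\pi(A)\pi(A^c)-\frac{P(\partial A)}\kappa\Big\}\in[0,1/4].$$

It vanishes if and only if $\bar\Phi(P)\ge\kappa$. In the supremum we may assume $\pi(A)\le1/2$. Considering separately the cases $\pi(A)\le s$ and $\pi(A)>s$, we get

$$\Phi_s(P)\ge\kappa\quad\Longrightarrow\quad\delta_\kappa(P)\le s.\tag{3}$$

We call $P$ **positive** if it is $\pi$-reversible and $\langle f,Pf\rangle\ge0$ for all $f\in L^2(\pi)$. Exact Gibbs updates, lazy reversible kernels and RWM with Gaussian increments are positive [6, Lemma 3.1], and so are products and mixtures of positive kernels. Positivity enters our conductance bounds only through the next lemma.

**Lemma 1.** *If $P$ is positive, then for all $A,B\subseteq\mathcal X$*
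$$\Pr\big(1_A(X)\ne1_B(X')\big)\ge P(\partial A)+P(\partial B).$$

Indeed, the difference between the two sides is $\langle1_A-1_B,P(1_A-1_B)\rangle$.

A distribution $\mu$ is $M$-warm if $\mu\le M\pi$. We write $t_{mix}(P,\epsilon,M)$ for the supremum, over $M$-warm $\mu$, of the first $t$ with $\|\mu P^t-\pi\|_{TV}<\epsilon$. For positive $P$ and non-atomic $\pi$, there are $s\in(0,1/2)$ and $C<\infty$, depending only on $\epsilon$ and $M$, such that

$$t_{mix}(P,\epsilon,M)\le C\,\Phi_s(P)^{-2}.\tag{4}$$

See [15, Corollary 1.5] and [2, Lemma 1]. The result of [15] concerns lazy kernels. It passes from $(I+P)/2$ to $P$ because $0\le P\le(I+P)/2$, and because a density bounded by $M$ which is close to one in $L^1$ is also close to one in $L^2$.

## 3 Conductance of independent products

Fixing one coordinate before and after a move produces two different sections of the same set. An induction over coordinates therefore needs a notion of conductance that involves two sets.

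Let $\kappa>0$ and $\delta\ge0$. We say that a pair of random elements $(X,X')$ is **$(\kappa,\delta)$-expanding** if, for all sets $A$ and $B$,

$$\Pr\big(1_A(X)\ne1_B(X')\big)\ge\kappa\,\big[\operatorname{Var}1_A(X)+\operatorname{Var}1_B(X')-2\delta\big].\tag{5}$$

The two elements may have different laws and take values in different spaces. The next theorem shows that this property survives any number of independent repetitions.

**Theorem 1.** *Let $(X_j,X_j')$, $j=1,\dots,J$, be independent pairs, and let the $j$-th pair be $(\kappa,\delta_j)$-expanding. Then the pair $\big((X_j)_{j\le J},(X'_j)_{j\le J}\big)$ is $\big(\kappa/6,\ 6\sum_j\delta_j\big)$-expanding.*

**Remark 1.** The idea of the proof is to reveal the pairs one at a time, and to follow the conditional probabilities of the events $\{X\in A\}$ and $\{X'\in B\}$. If these two martingales separate by an amount of order $\kappa$, the conditional probability of a final disagreement is already of that order. While they are closer, their difference gains variance at a rate at least of order $\kappa^2$ times their own, as in Cheeger's inequality. For a variable of size $\kappa$, a second moment of order $\kappa^2$ means a first absolute moment of order $\kappa$. This is how the square disappears.

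Combining Theorem 1 with Lemma 1 answers the question of Section 1.1.

**Corollary 1.** *Let $P_j$ be positive with invariant distribution $\pi_j$, and let $P=\otimes_{j=1}^JP_j$ and $\pi=\otimes_{j=1}^J\pi_j$. For every $\kappa>0$ and every set $A$,*

$$P(\partial A)\ge\frac\kappa6\Big[\pi(A)\pi(A^c)-6\sum_{j=1}^J\delta_\kappa(P_j)\Big].\tag{6}$$

*In particular,*

$$\tfrac16\min_j\bar\Phi(P_j)\le\bar\Phi(P)\le\min_j\bar\Phi(P_j),\qquad\tfrac1{12}\min_j\Phi(P_j)\le\Phi(P)\le\min_j\Phi(P_j).$$

Thus, up to a universal factor, the worst bottleneck of a product can be found among sets that depend on a single coordinate.

**Remark 2.** Unlike the spectral gap, the conductance does not tensorize exactly. Appendix A.1 shows that $1/6$ cannot be replaced by any number larger than $2\sqrt2/\pi\approx0.90$.

Positivity cannot simply be dropped. The kernel that swaps two points has conductance one, while its product with itself is reducible. For reversible kernels, however, any such obstruction is already visible with two copies.

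**Corollary 2.** *If $P_1,\dots,P_J$ are reversible, not necessarily positive, then*
$$\bar\Phi\Big(\bigotimes_jP_j\Big)\ge\frac1{48}\min_j\bar\Phi(P_j\otimes P_j).$$
*In particular, $\bar\Phi(P_1^{\otimes2})/48\le\bar\Phi(P_1^{\otimes J})\le\bar\Phi(P_1^{\otimes2})$ for all $J\ge2$.*

## 4 Large and small sets

Throughout this section $P_1,\dots,P_J$ are positive and $P=\otimes_jP_j$.

### 4.1 Approximate conductance

The statistical results of [2] require $\Phi_s$ with $s>0$, which ignores bottlenecks of small mass. In a product, many small bottlenecks can add up to a large one. We therefore treat $s$ as a budget to be divided among the factors, and define

$$\Psi_s=\sup\Big\{\min_j\Phi_{s_j}(P_j):\ s_j\ge0,\ \sum_js_j\le s\Big\}.$$

This quantity involves only the individual kernels, and it determines the approximate conductance of their product.

**Theorem 2.** *For every $s\in(0,1/8]$,*
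$$\tfrac1{24}\,\Psi_{s/24}\le\Phi_s(P)\le\tfrac43\,\Psi_{2s}.$$
*In particular, for identical factors,*
$$\tfrac1{24}\,\Phi_{s/(24J)}(P_1)\le\Phi_s(P_1^{\otimes J})\le\tfrac43\,\Phi_{2s/J}(P_1).$$

**Remark 3.** The upper bound uses sets of the form $\{x_j\in B_j\text{ for some }j\}$. Hence, if the product has a bottleneck of mass at least $s$, it has one of this form which is comparably narrow and has mass at least of order $s$.

### 4.2 Conductance profile

For many kernels, small sets are easier to leave than large ones. This improves the dependence of mixing times on the starting distribution [1, 14]. We say that a $\pi$-invariant kernel $Q$ **has profile $L$** if

$$Q(\partial A)\ge\pi(A)\,L\Big(\log_2\frac1{\pi(A)}\Big)\qquad\text{whenever }0<\pi(A)\le\frac12.$$

**Theorem 3.** *Let $L:[1,\infty)\to(0,1]$ be non-decreasing, with $L(u)/\sqrt u$ non-increasing. If every $P_j$ has profile $L$, then $P$ has profile $L/1000$.*

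The theorem covers the profiles $L(u)=c\min\{1,\kappa\sqrt u\}$, which arise for RWM on strongly log-concave targets [1].

**Remark 4.** The exponent $1/2$ is optimal. For any $\beta>1/2$, the statement with $u^\beta$ in place of $\sqrt u$ is false, whatever constant replaces $1000$. See Appendix A.2.

## 5 Applications to Metropolis-within-Gibbs schemes

### 5.1 Blocks of conditionally independent variables

Let $\pi$ be a distribution on $\mathcal X_1\times\dots\times\mathcal X_d$, with conditional distributions $\pi_i(\cdot\mid x_{-i})$. We consider the random scan kernels

$$P=\frac1d\sum_{i=1}^dP_i,\qquad G=\frac1d\sum_{i=1}^dG_i.$$

Here $G_i$ draws $x_i$ from $\pi_i(\cdot\mid x_{-i})$, while $P_i$ moves $x_i$ with a kernel $P_i^{x_{-i}}$. We assume that $x_i=(x_{i1},\dots,x_{iJ_i})$ has independent components given $x_{-i}$, and that

$$P_i^{x_{-i}}=\bigotimes_{j=1}^{J_i}P_{ij}^{x_{-i}},$$

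where each factor is positive for the corresponding conditional distribution. Blocks with no such structure are included by taking $J_i=1$.

**Corollary 3.** *Let $\kappa>0$, and let $\varepsilon_i$ be functions such that*
$$\varepsilon_i(x_{-i})\ge\min\Big\{\frac14,\ 6\sum_j\delta_\kappa\big(P_{ij}^{x_{-i}}\big)\Big\}.$$
*Put $\varepsilon=d^{-1}\sum_iE_\pi[\varepsilon_i]$. Then, for every set $A$ and every $s\in(0,1/2)$,*
$$P(\partial A)\ge\frac\kappa6\big[G(\partial A)-\varepsilon\big],\qquad\Phi_s(P)\ge\frac\kappa6\Big[\Phi_s(G)-\frac\varepsilon s\Big].$$

If every small update has conductance at least $\kappa$, then $\varepsilon=0$ is allowed. Grouping the updates into blocks of any size then costs at most a factor of six in the comparison with GS.

### 5.2 High-dimensional hierarchical models

Consider the model

$$Y_j\mid\theta_j\sim f(\cdot\mid\theta_j),\qquad\theta_j\mid\psi\overset{iid}\sim p(\cdot\mid\psi),\qquad\psi\sim p_0,\qquad j=1,\dots,J,\tag{7}$$

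and let $\pi_J$ be the posterior distribution of $(\psi,\theta_1,\dots,\theta_J)$. The data are i.i.d. from the model with parameter $\psi^*$, and limits in probability refer to this mechanism.

Let $G_J$ be the random scan GS with blocks $\psi$ and $\theta=(\theta_1,\dots,\theta_J)$. Let $P_J$ be the MwG kernel that updates $\psi$ exactly and moves $\theta$ with $\otimes_jP^{\psi,Y_j}$, where $P^{\psi,Y_j}$ is positive for $\pi_J(d\theta_j\mid\psi)$. For a neighbourhood $S^*$ of $\psi^*$, we assume:

- **(A1)** $\pi_J(\psi\notin S^*)\to0$ in probability.
- **(A2)** For every $s\in(0,1/2)$ there is $g(s)>0$ such that $\Pr\big(\Phi_s(G_J)\ge g(s)\big)\to1$.
- **(C′)** There are $\kappa_J\in(0,1]$ and functions $s_J\ge0$, with $J\,E[s_J(Y_1)]\to0$, such that $\Phi_{s_J(y)}(P^{\psi,y})\ge\kappa_J$ for all $y$ and all $\psi\in S^*$.

The first two assumptions do not involve the Metropolis steps. They hold under the regularity conditions (B1)–(B6) of [2], by the Bernstein–von Mises theorem and by Theorem 5 of that paper, which builds on [3].

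**Corollary 4.** *Under (A1), (A2) and (C′), for every $s\in(0,1/2)$,*
$$\Pr\Big(\Phi_s(P_J)\ge\frac{\kappa_J}7\,\Phi_s(G_J)\Big)\to1\qquad\text{as }J\to\infty.$$

Theorem 4 of [2] assumes $\Phi(P^{\psi,y})\ge\kappa$ uniformly in $y$ and $\psi\in S^*$, which is (C′) with $s_J=0$. It obtains the factor $\kappa^2/8$, which we replace by $\kappa/7$. In the log-concave setting of Section 1.1, the guaranteed ratio between MwG and GS improves from order $(\ell c)^{-1}$ to order $(\ell c)^{-1/2}$. Condition (C′) also allows the local kernels to behave badly for rare observations, or in the tails of the conditional distributions.

### 5.3 Heavy-tailed random effects

We now show that the bounds give exact rates in a case where the uniform condition fails. Consider (7) with

$$Y_j\mid\theta_j\sim\text{Bernoulli}\big(r(\theta_j)\big),\qquad p(\theta\mid\psi)=\frac{\psi}{(1+\theta)^{\psi+1}}\quad(\theta>0),\qquad\psi\sim\text{Unif}[\psi_-,\psi_+].\tag{8}$$

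We assume $0<\psi_-<\psi^*<\psi_+$, and that $r$ is strictly increasing with values in $[r_0,1-r_0]$ for some $r_0>0$. For example, $r(\theta)=r_0+(1-2r_0)\theta/(1+\theta)$ describes an outcome with odds $\theta$ that is misreported with probability $r_0$.

Let $P^{\psi,y}$ be RWM with standard Gaussian increments. The probability of leaving $(t,\infty)$ at stationarity is $O(1/t)$, so $\Phi(P^{\psi,y})=0$ for every $\psi$ and $y$.

**Theorem 4.** *Consider model (8) with the kernels above.*

*(a) For every $s\in(0,1/2)$ there is $g(s)>0$ such that $\Phi_s(G_J)\ge g(s)$ for all $J$ and all data.*

*(b) For every $s\in(0,1/2)$ there are $0<c<C<\infty$ such that*
$$\Pr\big(cJ^{-1/\psi^*}\le\Phi_s(P_J)\le CJ^{-1/\psi^*}\big)\to1.$$

*(c) There is $M_0<\infty$ such that, for all $M\ge M_0$ and $\epsilon\in(0,1/4]$, there are $0<c<C<\infty$ with*
$$\Pr\big(cJ^{2/\psi^*}\le t_{mix}(P_J,\epsilon,M)\le CJ^{2/\psi^*}\big)\to1.$$

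Thus GS mixes from warm starts in a bounded number of iterations, while MwG slows down polynomially. The exponent is set by the true tail index of the random effects. In part (b), the bound of [2] gives zero. The proof of (c) exhibits a bounded function with Rayleigh quotient $O(J^{-2/\psi^*})$, so conductance and Dirichlet form really have different orders in this model.

## 6 Discussion

Updating independent variables simultaneously preserves the order of the conductance. It affects the approximate conductance only through the total mass of the individual bottlenecks. For MwG schemes, this reduces the study of a large block to that of its low-dimensional components, with no loss in the order of the bounds.

The improvement concerns conductance itself. When the local kernels have a uniform spectral gap, Dirichlet form comparisons such as [17] remain a natural route to mixing times. Also, we have not found the best constant in Corollary 1. For $\bar\Phi$, we only know that it lies between $1/6$ and $2\sqrt2/\pi$.

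Theorem 1 does not involve Markov chains, and it can be read in the setting of Witsenhausen [19]. Two parties observe independent samples of a correlated source, and each outputs a bit without communicating. Relative to the variances of their bits, any number of samples can reduce the probability of disagreement by at most a factor of six, compared with the best strategy using one sample.

## References

1. C. Andrieu, A. Lee, S. Power and A. Q. Wang (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34, 4022–4071.
2. F. Ascolani, G. O. Roberts and G. Zanella (2024). Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.
3. F. Ascolani and G. Zanella (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.* 52.
4. F. Barthe, P. Cattiaux and C. Roberto (2005). Concentration for independent random variables with heavy tails. *Appl. Math. Res. Express*.
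5. F. Barthe, P. Cattiaux and C. Roberto (2007). Isoperimetry between exponential and Gaussian. *Electron. J. Probab.* 12.
6. P. H. Baxendale (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* 15, 700–738.
7. S. G. Bobkov and C. Houdré (1997). Isoperimetric constants for product probability measures. *Ann. Probab.* 25, 184–205.
8. D. L. Burkholder (1991). Explorations in martingale theory and its applications. *Lecture Notes in Math.* 1464, Springer.
9. F. R. K. Chung and P. Tetali (1998). Isoperimetric inequalities for Cartesian products of graphs. *Combin. Probab. Comput.* 7.
10. A. De, E. Mossel and J. Neeman (2016). Majority is stablest: discrete and SoS. *Theory Comput.* 12.
11. M. Gao, G. O. Roberts and A. Q. Wang (2026). Weak Poincaré inequalities for two-component deterministic-scan Metropolis-within-Gibbs samplers. arXiv:2602.14692.
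12. C. Houdré and P. Tetali (2004). Isoperimetric invariants for product Markov chains and graph products. *Combinatorica* 24.
13. G. F. Lawler and A. D. Sokal (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.* 309.
14. L. Lovász and R. Kannan (1999). Faster mixing via average conductance. *Proc. 31st ACM STOC*.
15. L. Lovász and M. Simonovits (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4, 359–412.
16. M. Mendel and A. Naor (2014). Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS* 119.
17. Q. Qin, N. Ju and G. Wang (2025). Spectral gap bounds for reversible hybrid Gibbs chains. *Ann. Statist.* 53, 1613–1638.
18. S. Sachdeva and M. Tulsiani (2011). Cuts in Cartesian products of graphs. arXiv:1105.3383.
19. H. S. Witsenhausen (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.

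## Appendix A. Additional examples

Both examples use the Gaussian rounding of [19]. Let $Q$ be a positive kernel, and let $f$ have mean zero and variance one under its invariant distribution. Put $\rho=\langle f,Qf\rangle$ and $A_J=\{J^{-1/2}\sum_jf(x_j)>t\}$. Let $Z,Z'$ be standard normal variables, jointly Gaussian with correlation $\rho$. By the central limit theorem, the mass of $A_J$ tends to $\Pr(Z>t)$, and

$$Q^{\otimes J}(\partial A_J)\to\Pr(Z>t\ge Z')=\int_\rho^1\frac{e^{-t^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr\le\frac{\arccos\rho}{2\pi}\,e^{-t^2/2}.\tag{9}$$

### A.1 Tensorization is not exact

For $h>0$ and $k\in\mathbb Z$, let $F_k=(1+e^{-kh})^{-1}$ and $\nu(k)=F_k-F_{k-1}$. Put $\kappa=he^{-h}/4$, and let $Q$ be the $\nu$-reversible birth and death chain with

$$\nu(k)Q(k,k+1)=\kappa F_k(1-F_k).$$

The logarithm of the logistic density is 1-Lipschitz, so both $\nu(k)$ and $\nu(k+1)$ are at least $he^{-h}F_k(1-F_k)$. Hence $Q(k,k\pm1)\le1/4$, and $Q$ is lazy.

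If a set $B$ separates two points, one of its boundary edges lies between them. Applying this to two independent draws from $\nu$ gives $\nu(B)\nu(B^c)\le\sum F_k(1-F_k)$, where the sum is over the boundary edges $\{k,k+1\}$ of $B$. Equality holds for half-lines, so $\bar\Phi(Q)=\kappa$.

For $0<\lambda<1/2$, the function $f(k)=e^{\lambda hk}$ satisfies

$$\langle f,(I-Q)f\rangle\le\tfrac14(e^{\lambda h}-1)^2E_\nu f^2.$$

As $\lambda\uparrow1/2$, $E_\nu f^2$ diverges while $E_\nu f$ stays bounded. Standardizing $f$, we can therefore achieve $1-\rho\le(1+o(1))\kappa^2$ as $h\to0$. By (9) with $t=0$,

$$\limsup_J\bar\Phi(Q^{\otimes J})\le\frac2\pi\arccos\rho\le\Big(\frac{2\sqrt2}\pi+o(1)\Big)\bar\Phi(Q).$$

### A.2 Optimality of the growth condition in Theorem 3

It suffices to consider $\beta\in(1/2,1]$. Let $Q$ be the lazy simple random walk on the cycle of length $m\ge3$. Every non-trivial set has flux at least $1/(2m)$. Since $2^u\ge u^\beta$, the kernel $Q$ has profile $L(u)=\min\{1,u^\beta/(2m)\}$.

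The function $\cos(2\pi x/m)$ is an eigenfunction with eigenvalue $\rho=\cos^2(\pi/m)$, and $\arccos\rho=O(1/m)$. Take $t\ge1$ and write $\Pr(Z>t)=2^{-u}$. Gaussian tail bounds give $e^{-t^2/2}=O(\sqrt u\,2^{-u})$. By (9), the ratio between the flux and the mass of $A_J$ has a limit which is at most $C\sqrt u/m$, for a universal $C$. When $2m\ge u^\beta$, this equals $2Cu^{1/2-\beta}L(u)$. The factor $u^{1/2-\beta}$ is arbitrarily small for large $u$.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

We first prove two lemmas on a single pair. In both, $(X,X')$ is $(\kappa,\delta)$-expanding, and $U=f(X)$ and $V=g(X')$ take values in $[0,1]$. We write

$$a=EU,\qquad b=EV,\qquad\bar U=U-a,\qquad\bar V=V-b,\qquad W=\operatorname{Var}U+\operatorname{Var}V.$$

**Lemma 2.** $\ E\big[\,|\bar U-\bar V|\,(|\bar U|+|\bar V|)\,\big]\ge\kappa\,(W/2-4\delta)$.

*Proof.* The function $\xi(x)=x|x|$ satisfies

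$$\tfrac12(x-y)^2\le|\xi(x)-\xi(y)|\le|x-y|\,(|x|+|y|).\tag{10}$$

Both $\xi(\bar U)$ and $\xi(\bar V)$ lie in $[-1,1]$. Applying (5) to their level sets gives

$$
\begin{aligned}
E|\xi(\bar U)-\xi(\bar V)|&=\int_{-1}^1\Pr\big(1_{\{\xi(\bar U)>t\}}\ne1_{\{\xi(\bar V)>t\}}\big)\,dt\\
&\ge\kappa\int_{-1}^1\big[\operatorname{Var}1_{\{\xi(\bar U)>t\}}+\operatorname{Var}1_{\{\xi(\bar V)>t\}}\big]\,dt-4\kappa\delta.
\end{aligned}
$$

Let $\bar U^\circ$ be an independent copy of $\bar U$. By the first inequality in (10),

$$\int_{-1}^1\operatorname{Var}1_{\{\xi(\bar U)>t\}}\,dt=\tfrac12E|\xi(\bar U)-\xi(\bar U^\circ)|\ge\tfrac14E(\bar U-\bar U^\circ)^2=\tfrac12\operatorname{Var}U.$$

The same holds for $V$. The second inequality in (10) completes the proof. ∎

Set $\sigma=\kappa/3$ and define

$$H(z)=\max_{|w|\le1}\Big\{wz-\frac\sigma2w^2\Big\}=\begin{cases}z^2/(2\sigma),&|z|\le\sigma,\\|z|-\sigma/2,&|z|>\sigma.\end{cases}$$

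For $a,b\in[0,1]$, let $R(a,b)=a(1-a)+b(1-b)$ and

$$D(a,b)=\max\Big\{|a-b|,\ H(a-b)+\frac\sigma2R(a,b)\Big\}.$$

Since $0\le H(z)\le|z|$, we have

$$D\ge\frac\kappa6R\ \text{ on }[0,1]^2,\qquad D(a,b)=|a-b|\ \text{ on }\{0,1\}^2.\tag{11}$$

**Lemma 3.** $\ E\,D(U,V)\ge D(a,b)-2\kappa\delta$.

*Proof.* If $D(a,b)=|a-b|$, then $E\,D(U,V)\ge E|U-V|\ge|a-b|$ and we are done. Assume therefore that

$$|a-b|<H(a-b)+\frac\sigma2R(a,b).\tag{12}$$

Since $R\le1/2$, this forces $|a-b|<\sigma$. With $w_0=(a-b)/\sigma$, inequality (12) becomes $(1-|w_0|)^2>1-R(a,b)$.

Let $m_a=\max\{a,1-a\}$ and $m_b=\max\{b,1-b\}$. We have $1-2a(1-a)=a^2+(1-a)^2\ge m_a^2$, and likewise for $b$. Hence

$$(1-|w_0|)^2>\frac{m_a^2+m_b^2}2\ge\Big(\frac{m_a+m_b}2\Big)^2.$$

Now put

$$\zeta=\tfrac12(|\bar U|+|\bar V|)\operatorname{sign}(\bar U-\bar V).$$

As $|\bar U|\le m_a$ and $|\bar V|\le m_b$, we have $|w_0+\zeta|\le1$. We may thus take $w=w_0+\zeta$ in the definition of $H(U-V)$. Using $U-V=\sigma w_0+\bar U-\bar V$, we get

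$$H(U-V)\ge H(a-b)+w_0(\bar U-\bar V)+\zeta(\bar U-\bar V)-\frac\sigma2\zeta^2.$$

The second term on the right has mean zero. By Lemma 2, the third has mean at least $\kappa W/4-2\kappa\delta=3\sigma W/4-2\kappa\delta$. Also $E\zeta^2\le W/2$. Therefore

$$E\,H(U-V)\ge H(a-b)+\frac\sigma2W-2\kappa\delta.$$

Since $E\,R(U,V)=R(a,b)-W$, we conclude that

$$E\,D(U,V)\ge E\Big[H(U-V)+\frac\sigma2R(U,V)\Big]\ge D(a,b)-2\kappa\delta.\qquad∎$$

*Proof of Theorem 1.* Write $\mathbf X=(X_j)_{j\le J}$ and $\mathbf X'=(X_j')_{j\le J}$. Given sets $A$ and $B$, let

$$U_j=\Pr(\mathbf X\in A\mid X_1,\dots,X_j),\qquad V_j=\Pr(\mathbf X'\in B\mid X_1',\dots,X_j').$$

Condition on the first $j-1$ pairs. By independence, the law of $(X_j,X_j')$ is unchanged. Moreover, $U_j$ is a function of $X_j$ with mean $U_{j-1}$, and $V_j$ is a function of $X_j'$ with mean $V_{j-1}$. Lemma 3 gives

$$E\,D(U_j,V_j)\ge E\,D(U_{j-1},V_{j-1})-2\kappa\delta_j.$$

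Summing over $j$ and using (11),

$$\Pr\big(1_A(\mathbf X)\ne1_B(\mathbf X')\big)=E\,D(U_J,V_J)\ge\frac\kappa6\Big[R(U_0,V_0)-12\sum_j\delta_j\Big].$$

This is the claim, because $R(U_0,V_0)=\operatorname{Var}1_A(\mathbf X)+\operatorname{Var}1_B(\mathbf X')$. ∎

### B.2 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* By Lemma 1 and the definition of the defect, a stationary transition of $P_j$ is $(\kappa,\delta_\kappa(P_j))$-expanding. Theorem 1 with $B=A$ gives (6).

If $0<\kappa\le\min_j\bar\Phi(P_j)$, all defects vanish, which proves the lower bound on $\bar\Phi(P)$. The lower bound on $\Phi(P)$ follows from $\Phi\le\bar\Phi\le2\Phi$. The upper bounds follow by considering sets that depend on one coordinate. ∎

*Proof of Corollary 2.* Let $(X,X')$ be a stationary transition of $P_j$. Fix sets $A$ and $B$, with masses $a$ and $b$, and put $\eta=\Pr(1_A(X)\ne1_B(X'))$. By reversibility, also $\Pr(1_B(X)\ne1_A(X'))=\eta$. Thus, with probability at least $1-2\eta$, the label $\ell(X')=(1_A(X'),1_B(X'))$ is obtained from $\ell(X)$ by exchanging its two entries.

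Let $S=\{(x_1,x_2):\ell(x_1)=\ell(x_2)\}$. Under $P_j\otimes P_j$, the indicator of $S$ changes with probability at most $4\eta$, so the flux through $S$ is at most $2\eta$. There are four labels, so $S$ has mass at least $1/4$. Its complement has mass at least $\max\{2a(1-a),2b(1-b)\}\ge R(a,b)$. Hence

$$\eta\ge\tfrac18\,\bar\Phi(P_j\otimes P_j)\,R(a,b).$$

Theorem 1 with $\delta_j=0$ gives the lower bound. The upper bound follows by considering sets that depend on two coordinates. ∎

### B.3 Proof of Theorem 2

Let $0<\kappa<\Psi_{s/24}$. There are $s_j$ with $\sum_js_j\le s/24$ and $\Phi_{s_j}(P_j)\ge\kappa$ for all $j$. By (3) and (6), every $A$ with $s<\pi(A)\le1/2$ satisfies

$$P(\partial A)\ge\frac\kappa6\Big[\frac{\pi(A)}2-\frac s4\Big]\ge\frac\kappa{24}\,\pi(A).$$

This proves the lower bound.

Now let $\kappa>\Psi_{2s}$. Call $B$ a trap for $P_j$ if $\pi_j(B)\le1/2$ and $P_j(\partial B)\le\kappa\pi_j(B)$. The empty set is a trap. If $m_j$ is the supremum of the masses of the traps for $P_j$, then $\Phi_{m_j}(P_j)\ge\kappa$. By the choice of $\kappa$, this forces $\sum_jm_j>2s$. We can therefore choose traps $B_j$ with $\sum_j\pi_j(B_j)>2s$.

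There is a set of indices $I$ such that $t=\sum_{j\in I}\pi_j(B_j)$ lies in $(2s,1/2]$. Indeed, if some trap has mass above $2s$, take that one alone. Otherwise, add traps until the total first exceeds $2s$, at which point it is at most $4s\le1/2$.

Let $A=\{x:x_j\in B_j\text{ for some }j\in I\}$. Then

$$s<\tfrac34t\le1-e^{-t}\le\pi(A)\le t\le\tfrac12.$$

To leave $A$, some coordinate must leave its trap. Thus $P(\partial A)\le\kappa t\le\frac43\kappa\,\pi(A)$, which proves the upper bound.

For identical factors, $\Psi_s=\Phi_{s/J}(P_1)$, because $\Phi_s$ is non-decreasing in $s$. ∎

### B.4 Proof of Theorem 3

Fix $A$ with $\pi(A)=p=2^{-u}$, where $u\ge1$. If $u\le4$, Corollary 1 gives $P(\partial A)/p\ge L(1)/12\ge L(u)/24$. Assume from now on that $u>4$, and put $\alpha=1/u$ and $\lambda=L(u)\le1$. The assumptions on $L$ imply

$$L(v)\ge\lambda\min\{1,\sqrt{\alpha v}\},\qquad v\ge1.\tag{13}$$

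We repeat the argument of Section B.1 on a multiplicative scale. Define

$$\omega(t)=\begin{cases}\sqrt\alpha\,|t-1|,&0\le t\le2,\\\min\{1,\sqrt{\alpha\log_2t}\},&t\ge2,\end{cases}$$

and

$$N(z)=\int_0^{|z|}\min\{r,1\}\,dr,\qquad T(t)=\int_2^{\max\{t,2\}}\omega(r)^2\,dr,\qquad k(t)=\alpha N(t-1)+T(t).$$

**Lemma 4.** *Let $(X,X')$ be a stationary transition of some $P_j$. Let $U=f(X)$ and $V=g(X')$ be positive and bounded, with mean one. Put $K=E\,k(U)+E\,k(V)$ and $\Omega=\max\{\omega(U),\omega(V)\}$. Then*

*(i)* $E[\Omega\,|U-V|]\ge\lambda K/5$;

*(ii)* $E[\Omega^2(U+V)]\le24K$;

*(iii)* $(1-EU^{1-\alpha})+(1-EV^{1-\alpha})\le2K$.

*Proof.* (i) The function $\omega$ decreases on $[0,1]$ and is non-decreasing afterwards. Hence $\omega\le\Omega$ on the interval between $U$ and $V$. By Lemma 1,

$$E[\Omega\,|U-V|]\ge\int_0^\infty\omega(t)\Pr\big(1_{\{U>t\}}\ne1_{\{V>t\}}\big)\,dt\ge I(f)+I(g),$$

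where $I(f)=\int_0^\infty\omega(t)P_j(\partial\{f>t\})\,dt$. We bound $I(f)$ in two ways.

For $t\ge2$, Markov's inequality gives $\pi_j(f>t)\le1/t$. By (13), $P_j(\partial\{f>t\})\ge\lambda\,\omega(t)\,\pi_j(f>t)$. Therefore $I(f)\ge\lambda\,E\,T(U)$.

Next, (13) gives $\bar\Phi(P_j)\ge\lambda\sqrt\alpha$, and we have $\omega(t)\ge\sqrt\alpha\min\{|t-1|,1\}$. With $U^\circ$ an independent copy of $U$,

$$I(f)\ge\lambda\alpha\int_0^\infty\min\{|t-1|,1\}\operatorname{Var}1_{\{U>t\}}\,dt=\frac{\lambda\alpha}2\,E\Big|\int_{U^\circ}^U\min\{|t-1|,1\}\,dt\Big|.$$

The integral of $\min\{|t-1|,1\}$ over an interval of length $z$ is at least $2N(z/2)\ge N(z)/2$. Since $N$ is convex, $E\,N(U-U^\circ)\ge E\,N(U-1)$. Therefore $I(f)\ge\lambda\alpha\,E\,N(U-1)/4$.

The two bounds give $\lambda\,E\,k(U)\le5I(f)$. The same argument applies to $V$.

(ii) We claim that $(t+1)\omega(t)^2\le12k(t)$ for all $t\ge0$.

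- For $t\le2$, we have $\omega(t)^2=2k(t)$.
- For $2\le t\le4$, we have $\omega(t)^2\le2\alpha$ and $k(t)\ge\alpha(t-3/2)\ge\alpha(t+1)/6$.
- For $t\ge4$, we have $k(t)\ge\frac t2\,\omega(t/2)^2\ge\frac t4\,\omega(t)^2$.

This proves the claim. By symmetry, consider an outcome with $U\ge V$. If $U\ge2$, then $\Omega=\omega(U)$ and $U+V\le2(U+1)$. If $U<2$, then $U+V\le2(V+1)\le2(U+1)$. In both cases $\Omega^2(U+V)\le24\,(k(U)+k(V))$.

(iii) Let $e(t)=1+(1-\alpha)(t-1)-t^{1-\alpha}$, so that $E\,e(U)=1-EU^{1-\alpha}$. It suffices to show that $e\le2k$. We have $e(1)=k(1)=0$, and for almost every $t\ge1$,

$$e'(t)=(1-\alpha)(1-t^{-\alpha})\le\min\{1,\alpha\ln t\}\le k'(t).$$

For $t<1$, the bounds $t^{-\alpha}\ge1-\alpha\ln t$ and $\ln t\le t-1$ give

$$e(t)\le\alpha(1-t+t\ln t)\le\alpha(1-t)^2=2k(t).\qquad∎$$

Set $\sigma=\lambda/60$ and $\tau=3\sigma/8=\lambda/160$. For $a,b>0$, define

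$$
\begin{aligned}
\tilde H(a,b)&=\max_{|w|\le1}\Big\{w(a-b)-\frac\sigma2w^2(a+b)\Big\},\\
\tilde D(a,b)&=\max\big\{|a-b|,\ \tilde H(a,b)+\tau(a^{1-\alpha}+b^{1-\alpha})\big\}.
\end{aligned}
$$

**Lemma 5.** *For $U,V$ as in Lemma 4 and $a,b\ge1$, we have $E\,\tilde D(aU,bV)\ge\tilde D(a,b)$.*

*Proof.* If $\tilde D(a,b)=|a-b|$, the claim follows from Jensen's inequality. Otherwise, since $a,b\ge1$,

$$|a-b|-\tilde H(a,b)<\tfrac38\sigma(a+b).$$

Let $w_0=(a-b)/(\sigma(a+b))$. The left-hand side equals $\sigma(a+b)(r-r^2/2)$ with $r=\min\{|w_0|,1\}$, so $|w_0|<1/2$. Writing $m=\max\{a,b\}$, it follows that $|a-b|\le\sigma m\le m/60$. Consequently

$$\frac{2ab}{a+b}\ge\min\{a,b\}\ge\frac{59}{60}m.$$

Put $\zeta=\frac12\Omega\operatorname{sign}(U-V)$, so that $|w_0+\zeta|\le1$. Taking $w=w_0+\zeta$ and expanding,

$$\tilde H(aU,bV)\ge\Big[w_0(aU-bV)-\frac\sigma2w_0^2(aU+bV)\Big]+\frac{2ab}{a+b}\,\zeta(U-V)-\frac\sigma2\zeta^2(aU+bV).$$

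The bracket has mean $\tilde H(a,b)$. By parts (i) and (ii) of Lemma 4,

$$E\,\tilde H(aU,bV)-\tilde H(a,b)\ge\frac{59}{600}\lambda mK-3\sigma mK=\frac{29}{600}\lambda mK.$$

Both terms on the left of part (iii) are non-negative, by Jensen's inequality. Hence

$$\tau\,E\big[(aU)^{1-\alpha}+(bV)^{1-\alpha}\big]\ge\tau(a^{1-\alpha}+b^{1-\alpha})-2\tau mK.$$

Since $2\tau=\lambda/80<29\lambda/600$, adding the last two displays proves the lemma. ∎

*Proof of Theorem 3.* Let $(\mathbf X,\mathbf X')$ be a stationary transition of $P$, and let $F=1+1_A/p$. Define

$$U_j=E[F(\mathbf X)\mid X_1,\dots,X_j],\qquad V_j=E[F(\mathbf X')\mid X_1',\dots,X_j'].$$

These variables are bounded and at least one, and $U_0=V_0=2$. Conditionally on the first $j-1$ pairs, apply Lemma 5 with $a=U_{j-1}$, $b=V_{j-1}$, $U=U_j/a$ and $V=V_j/b$. Iterating over $j$, and using $\tilde H(a,b)\le|a-b|$, we obtain

$$2\tau\,2^{1-\alpha}=\tilde D(2,2)\le E\,\tilde D(U_J,V_J)\le\frac{2P(\partial A)}p+2\tau\,E_\pi F^{1-\alpha}.$$

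By subadditivity of $t\mapsto t^{1-\alpha}$, we have $E_\pi F^{1-\alpha}\le1+p^\alpha=3/2$. Since $\alpha<1/4$,

$$\frac{P(\partial A)}p\ge\tau\Big(2^{3/4}-\frac32\Big)\ge\frac\lambda{1000}.\qquad∎$$

### B.5 Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* Fix $i$ and $x_{-i}$, and let $B=\{x_i:x\in A\}$. By (6),

$$P_i^{x_{-i}}(\partial B)\ge\frac\kappa6\big[\pi_i(B\mid x_{-i})\,\pi_i(B^c\mid x_{-i})-\varepsilon_i(x_{-i})\big],$$

the inequality being trivial when $\varepsilon_i(x_{-i})\ge1/4$. Integrating over $x_{-i}$ gives $P_i(\partial A)\ge\frac\kappa6[G_i(\partial A)-E_\pi\varepsilon_i]$. Averaging over $i$ proves the first claim. The second follows on dividing by $\pi(A)>s$. ∎

*Proof of Corollary 4.* The exact update of $\psi$ has zero defect at every level $\kappa_J\le1$. By (3) and (C′), Corollary 3 applies with

$$\varepsilon\le\pi_J(\psi\notin S^*)+6\sum_js_J(Y_j).$$

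This tends to zero in probability, by (A1) and Markov's inequality. By (A2), we then have $\varepsilon/s\le\Phi_s(G_J)/7$ with probability tending to one. ∎

### B.6 Proof of Theorem 4

In this proof, $c$ and $C$ denote positive constants that depend only on the model and on $\psi^*$. They may change from line to line. The conditional density of $\theta_j$ given $\psi$ and $Y_j=y$ satisfies

$$r_0\,p(\theta\mid\psi)\le p(\theta\mid\psi,y)\le r_0^{-1}\,p(\theta\mid\psi).\tag{14}$$

**Step 1: concentration of $\psi$.** Let $q(\psi)=\int r(\theta)p(\theta\mid\psi)\,d\theta$. Its derivative is $-\operatorname{Cov}_\psi(r(\theta),\log(1+\theta))$, which is continuous and strictly negative. Thus $q$ is bi-Lipschitz on $[\psi_-,\psi_+]$, and the prior density of $q(\psi)$ is bounded above and below on an interval.

As a function of $q$, the log-likelihood has second derivative at most $-J$. It is maximized at the projection $\hat q$ of the sample mean $\bar Y$ onto that interval. A density on an interval with this curvature has second moment at most $1/J$ about its mode. Hence $E_{\pi_J}(q(\psi)-\hat q)^2\le C/J$ for all data.

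Moreover, $|\hat q-q(\psi^*)|\le|\bar Y-q(\psi^*)|=O_P(J^{-1/2})$. Therefore

$$\operatorname{Var}_{\pi_J}\psi\le\frac CJ\ \text{ for all data},\qquad\pi_J\Big(|\psi-\psi^*|>\frac1{\log J}\Big)\to0\ \text{ in probability}.\tag{15}$$

**Step 2: proof of (a).** Let $\nu$ be the product of the marginals of $\psi$ and $\theta$ under $\pi_J$, and put $S=\sum_j\log(1+\theta_j)$. The logarithm of $d\pi_J/d\nu$ equals $-\psi S$, plus an integrable function of $\psi$ and an integrable function of $\theta$. It follows that

$$\mathrm{KL}(\nu\,\|\,\pi_J)+\mathrm{KL}(\pi_J\,\|\,\nu)=-\operatorname{Cov}_{\pi_J}(\psi,S).$$

The derivative of $\psi\mapsto E_{\pi_J}[S\mid\psi]$ is $-\operatorname{Var}_{\pi_J}(S\mid\psi)$. By (14), it is at most $CJ$ in absolute value. So the covariance is at most $CJ\operatorname{Var}_{\pi_J}\psi$ in absolute value. By (15), $\mathrm{KL}(\nu\,\|\,\pi_J)\le K_0$ for a constant $K_0$.

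Let $s<\pi_J(A)\le1/2$, and put $u=\pi_J(A\mid\psi)$ and $v=\pi_J(A\mid\theta)$. Then

$$\eta:=G_J(\partial A)=\tfrac12E_{\pi_J}[u(1-u)+v(1-v)].$$

Since $E_{\pi_J}|1_A-u|=2E_{\pi_J}[u(1-u)]$, and likewise for $v$, we have $E_{\pi_J}|u-v|\le4\eta$. Under $\nu$, the variables $u$ and $v$ are independent and have the same mean. Hence

$$E_\nu|u-v|\ge\operatorname{Var}u\ge s/2-2\eta.$$

For every $\gamma>0$, the entropy inequality gives

$$\gamma\,E_\nu|u-v|\le K_0+\log E_{\pi_J}e^{\gamma|u-v|}\le K_0+4\eta e^\gamma.$$

Take $\gamma=4(K_0+1)/s$. If $\eta\le s/8$, the left-hand side is at least $K_0+1$, so $\eta\ge e^{-\gamma}/4$. This proves (a), with $g(s)=\min\{s/8,\,e^{-\gamma}/4\}$.

**Step 3: defect of a local kernel.** We show that there is a constant $C_1\ge1$ such that, for all $\psi$, $y$ and integers $n\ge1$,

$$\delta_{1/(C_1n)}\big(P^{\psi,y}\big)\le C_1n^{-\psi}.\tag{16}$$

Write $p$ for the density $p(\cdot\mid\psi,y)$, and let $I_k=(k-1,k]$. Take independent variables $\xi\sim p$ and $\xi_k\sim p(\cdot\mid I_k)$, $k\ge1$. For a set $B$, put $e_k=\Pr(1_B(\xi_k)\ne1_B(\xi_{k+1}))$.

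By (14), $p$ lies between two constant multiples of $k^{-\psi-1}$ on $I_k\cup I_{k+1}$. With $\varphi$ the standard normal density, this gives

$$P^{\psi,y}(\partial B)=\frac12\iint|1_B(x)-1_B(z)|\min\{p(x),p(z)\}\,\varphi(x-z)\,dx\,dz\ge c\sum_kk^{-\psi-1}e_k.$$

Given $\xi\in I_k$, compare $\xi$ successively with $\xi_{k+1},\xi_k,\dots,\xi_1$. This bounds the conditional probability that $1_B(\xi)\ne1_B(\xi_1)$ by $2\sum_{i\le k}e_i$. Therefore

$$
\begin{aligned}
\operatorname{Var}1_B(\xi)&\le\Pr\big(1_B(\xi)\ne1_B(\xi_1)\big)\le\Pr(\xi>n)+2\sum_{i\le n}e_i\Pr(\xi>i-1)\\
&\le Cn^{-\psi}+C\sum_{i\le n}i^{-\psi}e_i\le C_1n^{-\psi}+C_1n\,P^{\psi,y}(\partial B).
\end{aligned}
$$

This is (16).

**Step 4: lower bound in (b) and upper bound in (c).** Let $n=\lceil K_1J^{1/\psi^*}\rceil$ with $K_1\ge1$, and put $\kappa=1/(C_1n)$. If $|\psi-\psi^*|\le1/\log J$, then (16) gives

$$\sum_j\delta_\kappa\big(P^{\psi,Y_j}\big)\le C_1Jn^{-\psi}\le C_1e^{1/\psi^*}K_1^{-\psi_-}.$$

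Choose $K_1$, depending on $s$, so that the right-hand side is at most $s\,g(s)/24$. By (15), with probability tending to one, Corollary 3 applies with $\varepsilon\le s\,g(s)/2$. It yields $\Phi_s(P_J)\ge\kappa\,g(s)/12$, which is the lower bound in (b). The upper bound in (c) follows from (4).

**Step 5: upper bound in (b).** Let $\theta_{\max}=\max_j\theta_j$, and let $t$ be its median under $\pi_J$. Then $A=\{\theta_{\max}>t\}$ has mass $1/2$. By (14) and (15), with probability tending to one,

$$\frac12=\pi_J(\theta_{\max}\le t)\le\frac14+\exp\big\{-r_0J(1+t)^{-\psi^*-1/\log J}\big\}.$$

This implies

$$1+t\ge cJ^{1/\psi^*}.\tag{17}$$

On $A$, let $j^*$ be the first index with $\theta_j>t$. Given $\psi$ and $j^*$, the variable $\theta_{j^*}$ has the law $p(\cdot\mid\psi,Y_{j^*})$ conditioned on $(t,\infty)$. By (14), this law has density at most $C/(1+t)$. The chain can leave $A$ only if the Gaussian proposal takes $\theta_{j^*}$ below $t$, which has probability at most $C/(1+t)$. Thus $\Phi_s(P_J)\le C/(1+t)$, and (17) completes the proof of (b).

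**Step 6: lower bound in (c).** By (14), the conditional law of $\theta_{j^*}$ gives mass at least $c$ to $(2t+1,\infty)$. Hence $\mu=\pi_J(\cdot\mid\theta_{\max}>2t+1)$ is $M_0$-warm, for a constant $M_0$.

Let $h=\min\{\theta_{\max},2t+1\}$, and let $h_0,h_1,\dots$ be its values along the stationary chain. In one step, $h$ decreases by at most the absolute value of the increment proposed for the largest coordinate. By reversibility,

$$\langle h,(I-P_J)h\rangle=E(h_0-h_1)_+^2\le1.$$

Since $1-x^k\le k(1-x)$ on $[0,1]$, the spectral theorem gives $E(h_0-h_k)_+^2\le k$. By Markov's inequality,

$$\mu P_J^k(\theta_{\max}\le t)\le\frac{M_0\,k}{(1+t)^2}.$$

As $\pi_J(\theta_{\max}\le t)=1/2$, we get $\|\mu P_J^k-\pi_J\|_{TV}\ge1/4$ for all $k\le(1+t)^2/(4M_0)$. Together with (17), this completes the proof. ∎
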